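\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino,hyperref,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbf E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ga}{\mathsf a}
\newcommand{\gb}{\mathsf b}
\newcommand{\gc}{\mathsf c}

\title{Testing Strongly Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly log-concave (SLC) distributions on the $N=2^n$ subsets of $n$ items include determinantal point processes (DPPs), strongly Rayleigh measures, and uniform distributions on the bases of matroids. Gatmiry, Aliakbarpour and Jegelka showed that about $\sqrt N$ samples are necessary and sufficient to test DPPs, and asked what happens for SLC distributions. We show that testing and learning them at $\ell_1$-distance $\epsilon$ both take $N^{1-\epsilon^{\Theta(1)}}$ samples, up to factors polynomial in $n/\epsilon$. Thus the exponent of $N$ is below one for every constant $\epsilon$, and tends to one as $\epsilon\to0$. The upper bound holds for every subclass, including strongly Rayleigh measures. It follows from a new covering theorem for SLC distributions. The lower bound uses arbitrary small perturbations of weights on the hyperplanes of a finite vector space.
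\end{abstract}

\section{Introduction}
A distribution on the subsets of $[n]=\{1,\dots,n\}$ is \emph{strongly log-concave} (SLC) if its generating polynomial and all of its partial derivatives are log-concave on the positive orthant \cite{Gur}. In the homogeneous case these are the Lorentzian polynomials \cite{BH}. The class contains determinantal point processes (DPPs), strongly Rayleigh measures \cite{BBL}, and the uniform distribution on the bases of any matroid \cite{AOV}. It is the setting for rapid mixing of the basis exchange walk \cite{ALOV2}, and it has been proposed in machine learning as a flexible model of diversity \cite{RSJ}.

Gatmiry, Aliakbarpour and Jegelka \cite{GAJ} studied how to check such a model against data. They proved that $\tilde\Theta(\sqrt N/\epsilon^2)$ samples are needed to tell a DPP from a distribution that is $\epsilon$-far from every DPP, where $N=2^n$. Their tester compares the data with a list of candidates, one of which is close to any given DPP. The list is short because a DPP has only $O(n^2)$ parameters. They close by asking about the extension to SLC measures, which have exponentially many parameters. This leads to two questions: \emph{How many samples does it take to test strong log-concavity? How many SLC distributions are there, up to a constant error?}

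It is not evident what to expect. Strong log-concavity imposes a spectral constraint around every subset. This rules out the usual hard instances, which perturb all probabilities independently by a constant factor, so one might hope for a tester with $\sqrt N$ samples. On the other hand, there are $2^{N/\mathrm{poly}(n)}$ matroids \cite{Knu}, and to our knowledge no bound of the form $N^{1-c}$ was known, even for strongly Rayleigh measures. We show that the answer is a power of $N$ that depends on the accuracy.

Our contributions are as follows.
\begin{itemize}
\item We prove that testing strong log-concavity requires $N^{1-\tilde O(\epsilon^{1/3})}/n$ samples, and learning requires $N^{1-\tilde O(\epsilon)}/n$, up to constant factors. In particular, no tester uses $N^{0.99}f(\epsilon)$ samples, whatever the function $f$.
\item We give a tester and a learner with $\mathrm{poly}(n/\epsilon)\,N^{1-\epsilon^{O(1)}}$ samples for every class of SLC distributions.
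\item Behind both results is a structural one: the logarithm of the $\epsilon$-covering number of the SLC class is $N^{1-\epsilon^{\Theta(1)}}$, up to polynomial factors, in both $\ell_1$- and $\chi^2$-distance.
\end{itemize}

\section{Related work}
\textbf{Distribution testing.} Testing uniformity takes $\Theta(\sqrt N/\epsilon^2)$ samples \cite{Pan,ADK}, and every property can be tested with $O(N/\epsilon^2)$. Acharya, Daskalakis and Kamath \cite{ADK} introduced testing through approximation in $\chi^2$-distance. We use the version with a list of candidates from \cite{GAJ}, which is the closest earlier work. That paper also proves an $\Omega(\sqrt N/\epsilon^2)$ lower bound for strongly Rayleigh and log-submodular distributions. Our identity test combines domain splitting \cite{DK} with a count of unseen elements, in the spirit of \cite{Pan}. That high confidence costs less than independent repetition is known from \cite{DGPP}.

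\textbf{Moment matching.} Lower bounds by matching moments go back to support size estimation \cite{RRSS,VV,WY}. They have been applied to monotonicity over posets \cite{AGPRY}, and to monotonicity on grids and log-concavity on a line \cite{CKZ}. The statistical part of our lower bound follows these works. The new part is the family of SLC distributions to which it is applied.

\textbf{Log-concave polynomials and matroids.} We use three known tools: the eigenvalue count for down-up walks \cite[Theorem 1.1]{ALOV2}, which builds on \cite{KO}; entropic independence \cite{AJKPV}; and closure under square roots of coefficients \cite[Theorem 1.7]{ALOV2}. We include short proofs of the forms we need. Baker, Huh, Kummer and Lorscheid \cite{BHKL1,BHKL2} determine the dimension and topology of the space of Lorentzian polynomials with a given support, and compare it with spaces defined by triangle inequalities. Our far instances violate the basic such inequality on four elements. The logarithm of the number of matroids is $\Theta(N/n^{3/2})$ \cite{Knu,BPP}. The sparse paving matroids that give this count have basis distributions within $O(1/n)$ of each other, so they give no packing at constant distance.

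\section{Notation and definitions}\label{sec:notation}
As in \cite{GAJ}, we write $N=2^n$, $\ell_1(q,p)=\frac12\|q-p\|_1$ and $\chi^2(q,p)=\sum_S(q(S)-p(S))^2/p(S)$. Recall that $4\ell_1^2\le\chi^2$. Logarithms are natural unless marked, $T+i$ means $T\cup\{i\}$, and $x_+=\max(x,0)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Implied constants are absolute.

\paragraph{Strong log-concavity.} Let $g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$. The distribution $\mu$ is SLC if, for every $T\subseteq[n]$, the derivative $\partial^Tg_\mu$ is zero or log-concave on $\mathbb R^n_{>0}$. We denote this class by $\LL$, and its members supported on $k$-sets by $\LL_k$.

Call a symmetric matrix \emph{hyperbolic} if it has at most one positive eigenvalue. This property is preserved by limits, by $M\mapsto P^\top MP$, and by subtracting a positive semidefinite matrix. The \emph{link matrix} of a set function $w$ at $T$ has zero diagonal and entries $w(T+i+j)$ for distinct $i,j\notin T$. All link matrices of any $\mu\in\LL$ are hyperbolic. Indeed, a nonzero $h=\partial^Tg_\mu$ satisfies $\nabla^2h\preceq\nabla h\nabla h^\top/h$, and the link matrix is the limit of $\nabla^2h$ at the origin. For sets of one size there is a converse.

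\begin{fact}[{\cite[Theorems 2.25 and 2.30]{BH}; see also \cite{ALOV3}}]\label{fact}
A distribution on $k$-sets, $k\ge2$, is SLC if and only if its support is the set of bases of a matroid and its link matrix at every $(k-2)$-set is hyperbolic.
\end{fact}

\paragraph{Marginals.} For $\mu\in\LL_k$, draw a set from $\mu$ and list it in uniformly random order $Y_1,\dots,Y_k$. Let $T_j=\{Y_1,\dots,Y_j\}$ and let $\mu_j$ be its law. For a $j$-set $T$ with $j<k$, let $u_{\mu,T}$ be the law of $Y_{j+1}$ given $T_j=T$. If $\mu_j(T)=0$, take it to be uniform outside $T$. Then
\begin{equation}\label{eq:next}
\mu_j(T)\,u_{\mu,T}(i)=\mu_{j+1}(T+i)/(j+1)\qquad(i\notin T).
\end{equation}
For a function $\sigma$ from $j$-sets to a Euclidean space, put $\|\sigma\|_1=\sum_R\|\sigma(R)\|$ and $(D\sigma)(T)=\frac1j\sum_{i\notin T}\sigma(T+i)$. The operator $D$ does not increase $\|\cdot\|_1$, and $D\mu_j=\mu_{j-1}$.

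\paragraph{Testing and learning.} An \emph{$\epsilon$-tester} for a class $\Upsilon$ receives independent samples from $q$. With probability at least $0.99$, it must accept if $q\in\Upsilon$ and reject if $\ell_1(q,\mu)\ge\epsilon$ for all $\mu\in\Upsilon$. An \emph{$\epsilon$-learner} receives samples from $q\in\Upsilon$ and, with the same probability, outputs $p$ with $\ell_1(q,p)\le\epsilon$.

\section{Main results}
We state the results here and prove them in Sections~\ref{sec:alg} and~\ref{sec:lb}, with supporting proofs in the appendices.

\textbf{Upper bound.} At any constant distance, strong log-concavity saves a power of the domain size.

\begin{theorem}[Upper Bound]\label{thm:ub}
There is a constant $C$ such that, for all $n$ and $0<\epsilon\le1/2$, every nonempty class $\Upsilon\subseteq\LL$ has an $\epsilon$-tester and an $\epsilon$-learner that use at most
\[
(n/\epsilon)^C\,N^{1-\epsilon^C}
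\]
samples.
\end{theorem}

One may take $\Upsilon$ to be all SLC distributions, the strongly Rayleigh measures, or the uniform distributions on bases of matroids. No assumption is made on the support or on the sizes of the probabilities. The theorem follows from a covering bound.

\begin{theorem}[Cover]\label{thm:cover}
There is a constant $C$ such that, for all $n$ and $0<\xi\le1/2$, some set $\MM$ of distributions with $\log|\MM|\le(n/\xi)^CN^{1-\xi^C}$ has the following property. For every $\mu\in\LL$ there is $p\in\MM$ with $\chi^2(\mu,p)\le\xi$.
\end{theorem}

\textbf{Lower bound.} The saving in the exponent must vanish polynomially with $\epsilon$.

\begin{theorem}[Lower Bound]\label{thm:lb}
There are constants $C,\epsilon_0,n_0>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$ and $n\ge n_0$.
\begin{enumerate}
\item Every $\epsilon$-tester for $\LL$ needs $\Omega\big(N^{1-C\epsilon^{1/3}\log(1/\epsilon)}/n\big)$ samples.
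\item Every $\epsilon$-learner for $\LL$ needs $\Omega\big(N^{1-C\epsilon\log(1/\epsilon)}/n\big)$ samples. Moreover, $\LL$ contains a family with pairwise $\ell_1$-distances greater than $2\epsilon$ whose log-cardinality is at least of this order.
\end{enumerate}
\end{theorem}

All hard instances are supported on sets of one size. The second part also limits what a model can express. For a small constant $\epsilon$ and large $n$, no family of models described by $N^{0.99}$ bits approximates every SLC distribution within $\epsilon$.

\section{An Algorithm for Testing SLC Distributions}\label{sec:alg}
Algorithm~\ref{alg} compares one sample with every relevant member of the cover. We first construct the cover for sets of one size, then analyze the tester, and finally pass to sets of varying size.

\begin{algorithm}[t]
\caption{\textsc{SLC-Tester}$(\Upsilon,\epsilon)$}\label{alg}
\begin{algorithmic}[1]
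\State Let $\MM$ be the cover of Theorem~\ref{thm:cover} for $\xi=\epsilon^2/1000$.
\State Keep only those $p\in\MM$ with $\chi^2(\mu,p)\le\xi$ for some $\mu\in\Upsilon$.
\State Draw $m=\lceil100N^{2/3}\epsilon^{-4/3}\log^{1/3}(100|\MM|)\rceil$ samples from $q$.
\For{each $p\in\MM$}
\If{the test of Lemma~\ref{lem:id} accepts $p$ on these samples} \Return \textsf{accept}
\EndIf
\EndFor
\State \Return \textsf{reject}
\end{algorithmic}
\end{algorithm}

\textbf{Constructing $\MM$.} Only $k\approx n/2$ is difficult, since otherwise there are few $k$-sets. For the same reason, the marginal $\mu_{k-r}$ is cheap to describe when $r$ is a small constant times $n$. We then describe $\mu_{k-r/2},\mu_{k-r/4},\dots,\mu_{k-1}$ in turn. Two lemmas, proved in Appendix~\ref{app:marg}, make each step cheap. The first says that $D^s$ has small approximate rank relative to an SLC reference measure.

\begin{lemma}\label{lem:rank}
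Let $\nu\in\LL_k$, $0<\gamma<1$, $d=\lfloor(1-\gamma)k\rfloor$, $s\ge1$ and $d+s\le j\le k$. Let $V$ be a Euclidean space. There is a linear space $\mathcal W$ of dimension at most $\binom nd\dim V$ such that, for every $V$-valued function $f$ on $j$-sets,
\[
\min_{\sigma\in\mathcal W}\|D^s(f\nu_j)-\sigma\|_1\le\gamma^{s/2}\|f\|_{L^2(\nu_j)}.
\]
\end{lemma}

The second says that distributions with nearly the same marginal lie mostly below one envelope. This lets a few reference measures serve for all of them.

\begin{lemma}\label{lem:env}
Let $\nu\in\LL_k$ and $1\le r<k$. There is a function $\pi\ge0$ on $k$-sets with $\|\pi\|_1\le A_r:=2(2e)^{r+1}$ such that every $\mu\in\LL_k$ satisfies
\[
\|(\mu-\pi)_+\|_1\le(2r+3)\,\|\mu_{k-r}-\nu_{k-r}\|_1.
\]
\end{lemma}

These lemmas do not reach $\mu$ itself, because Lemma~\ref{lem:rank} needs at least one application of $D$. For the last step, consider the link matrices of $\sqrt\mu$. Squaring such a matrix sums over one item, so the \emph{squares} are in the range of $D$ and are cheap to describe. Hyperbolicity then determines the matrices from their squares. The next lemma, proved in Appendix~\ref{app:square}, makes this stable independently of the dimension.

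\begin{lemma}\label{lem:square}
If $X$ and $X'$ are hyperbolic matrices with nonnegative entries and zero diagonal, then
\[
\|X-X'\|_F^2\le136\,\big(\|X\|_F^2+\|X'\|_F^2\big)^{3/4}\,\|X^2-X'^2\|_F^{1/4}.
\]
\end{lemma}

This gives a cover in $\ell_1$-distance. The envelopes from all the steps control the tail of the likelihood ratio, and mixing them in gives a cover in $\chi^2$-distance. Appendix~\ref{app:cover} carries this out.

\begin{proposition}\label{prop}
Let $0\le k\le n$, $0<\lambda\le10^{-3}$ and $\Delta=Ne^{-\lambda^{20}n/8}$. There is a set $\MM_k$ of distributions on $k$-sets, with $\log|\MM_k|=O(n^2\Delta\log(1/\lambda))$, such that every $\mu\in\LL_k$ has $\chi^2(\mu,p)=O(\lambda^{1/16})$ for some $p\in\MM_k$.
\end{proposition}

\textbf{Testing $\MM$.} Repeating an identity test, as in \cite{GAJ}, would cost $\sqrt N\log|\MM|$ samples, which is more than $N$ here. We use a test with a milder dependence on the confidence, analyzed in Appendix~\ref{app:id}.

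\begin{lemma}\label{lem:id}
Let $p$ be known, let $0<\epsilon\le1/2$ and $0<\delta\le0.01$, and suppose that $100N^{2/3}\epsilon^{-4/3}\log^{1/3}(1/\delta)\le m\le N$. There is a test on $m$ samples from $q$ that, with probability at least $1-\delta$, accepts if $\chi^2(q,p)\le\epsilon^2/1000$ and rejects if $\ell_1(q,p)\ge\epsilon/2$.
\end{lemma}

\subsection{Correctness of the Testing Algorithm}
We deduce Theorem~\ref{thm:ub} from Theorem~\ref{thm:cover}. Suppose first that $m\le N$, and apply Lemma~\ref{lem:id} with $\delta=1/(100|\MM|)$. If $q\in\Upsilon$, some retained candidate has $\chi^2(q,p)\le\xi$, and it is accepted with probability at least $0.99$. Every retained candidate is within $\sqrt\xi/2\le\epsilon/2$ of $\Upsilon$. So if $q$ is $\epsilon$-far from $\Upsilon$, it is $\epsilon/2$-far from every candidate. By a union bound, all are rejected with probability at least $0.99$.

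If $m>N$, we instead accept when the empirical distribution of $O(N/\epsilon^2)$ samples is within $\epsilon/2$ of $\Upsilon$. In both cases we use $O(m/\epsilon^2)$ samples. By Theorem~\ref{thm:cover} this is $(n/\epsilon)^{O(1)}N^{1-\xi^C/3}$, which has the required form.

For learning, the minimum distance estimate \cite[Chapter 6]{DL} uses $O(\log(2|\MM|)/\epsilon^2)$ samples. With probability at least $0.99$, its error is at most $3\min_{p\in\MM}\ell_1(q,p)+\epsilon/2\le\epsilon$. This proves Theorem~\ref{thm:ub}.

\subsection{Extension to general SLC distributions}
We now deduce Theorem~\ref{thm:cover} from Proposition~\ref{prop}. We need the following lemma, proved in Appendix~\ref{app:layers}.

\begin{lemma}\label{lem:layers}
If $\mu\in\LL$ gives positive probability to $k$-sets, then $\mu$ conditioned on size $k$ belongs to $\LL_k$.
\end{lemma}

Write $\mu=\sum_kw_k\mu^{(k)}$ with $\mu^{(k)}\in\LL_k$, and choose $p_k\in\MM_k$ for $\mu^{(k)}$ by Proposition~\ref{prop}. Put $t=\lceil(n+1)/\lambda\rceil$ and $\hat w_k=\lceil tw_k\rceil/\sum_j\lceil tw_j\rceil$. Then $w_k\le(1+\lambda)\hat w_k$, and there are at most $(t+1)^{n+1}$ possible vectors $\hat w$. For $p=\sum_k\hat w_kp_k$,
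\[
1+\chi^2(\mu,p)=\sum_{k:\,w_k>0}\frac{w_k^2}{\hat w_k}\big(1+\chi^2(\mu^{(k)},p_k)\big)\le1+O(\lambda^{1/16}).
\]
The logarithm of the number of such $p$ is $O(n^3\Delta\log(1/\lambda))$. Taking $\lambda$ to be a small constant times $\xi^{16}$ proves Theorem~\ref{thm:cover}.

\section{Lower bound}\label{sec:lb}
Let $J$ denote the all-ones matrix. The uniform distribution on $\lfloor n/2\rfloor$-sets has link matrices proportional to $J-\Id$. Independent perturbations of relative size $\epsilon$ add a random matrix with eigenvalues of order $\pm\epsilon\sqrt n$, which destroys hyperbolicity for constant $\epsilon$. We avoid this by working over a finite field. Each link matrix will have a bounded number of distinct rows, although there are exponentially many free weights overall.

\textbf{The construction.} Let $k=\lfloor(n-3)/2\rfloor\ge3$ and let $Q\ge4$ be a power of two. Put
\[
K=\binom{2k}k\ge\frac N{16n},\qquad B=(eQ)^{n/Q}=N^{\log_2(eQ)/Q}.
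\]
We assign vectors $v_1,\dots,v_{2k}\in\mathbb F_Q^k$ to the first $2k$ items, and call $I\subseteq[2k]$ independent if its vectors are linearly independent. For a linear hyperplane $H$, let $n_H$ be the number of independent $(k-1)$-sets that span $H$.

\begin{lemma}\label{lem:vectors}
There are vectors $v_i$ and a family $\HH$ of hyperplanes with $\Sigma:=\sum_{H\in\HH}n_H\ge K/4$ such that each $H\in\HH$ has $1\le n_H\le B$ and omits $v_i$ for at least $(k+1)/2$ indices $i$.
\end{lemma}

Fix these vectors and three further items $\ga,\gb,\gc$. Let $\phi$ assign a weight $\phi_H\in[3,5]$ to every hyperplane, with $\phi_H=4$ for $H\notin\HH$. For independent $I$ and $G\subseteq\{\ga,\gb,\gc\}$ with $|I|+|G|=k+1$, define
\[
w_\phi(I\cup G)=\begin{cases}\phi_{\mathrm{span}(I)}&\text{if }G=\{\ga,\gb\},\\1&\text{otherwise.}\end{cases}
\]
All other sets have weight zero. Let $\mu_\phi=w_\phi/Z_\phi$ be the normalized distribution. Summing over the seven nonempty sets $G$ gives $K\le5\Sigma\le Z_\phi\le11K$. The value $4$ is a sharp threshold in the following sense.

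\begin{lemma}\label{lem:yes}
If $4-1/Q\le\phi_H\le4$ for all $H$, then $\mu_\phi\in\LL$.
\end{lemma}

\begin{lemma}\label{lem:no}
For every $\phi$ and every $\nu\in\LL$, we have $\ell_1(\mu_\phi,\nu)\ge\frac1{264K}\sum_{H\in\HH}n_H(\phi_H-4)_+$.
\end{lemma}

A standard Chebyshev construction hides a crossing of this threshold from low moments.

\begin{lemma}\label{lem:moments}
There are random variables $U_0\in[4-1/Q,4]$ and $U_1\in[3,5]$ with the same first $Q$ moments such that $U_1=4+1/(2Q^3)$ with probability at least $1/2$.
\end{lemma}

These four lemmas are proved in Appendix~\ref{app:lb}.

\textbf{Proof of Theorem~\ref{thm:lb}, testing.} Let $Q$ be the largest power of two with $10^4Q^3\le1/\epsilon$, and put
\[
\tilde m=\frac{K}{100\,B\,N^{1/Q}}.
\]
Take $\epsilon_0$ small enough that $Q\ge2^{10}$. Then $BN^{1/Q}\le N^{0.02}$, so $K/B\ge\tilde m\ge\sqrt N$ for $n\ge n_0$. We show that no tester uses at most $\tilde m/2$ samples, which gives the claimed bound.

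Under hypothesis $\theta\in\{0,1\}$, draw the weights $\phi_H$, $H\in\HH$, as independent copies of $U_\theta$. If $\theta=0$, then $\mu_\phi\in\LL$ by Lemma~\ref{lem:yes}. Suppose $\theta=1$. Since $\sum_{H\in\HH}n_H^2\le B\Sigma$, Hoeffding's inequality shows that, except with probability $e^{-\Sigma/(8B)}\le0.01$, the hyperplanes with $\phi_H=4+1/(2Q^3)$ have $\sum n_H\ge\Sigma/4\ge K/16$. Lemma~\ref{lem:no} then puts $\mu_\phi$ at distance at least $1/(8448Q^3)\ge\epsilon$ from $\LL$.

Given $\phi$, observe each set $S$ an independent $\mathrm{Poisson}(\tilde m w_\phi(S)/K)$ number of times. The total has mean at least $\tilde m$, so it exceeds $\tilde m/2$ with probability at least $0.99$. Given the total, the observations in random order are independent samples from $\mu_\phi$. A tester with at most $\tilde m/2$ samples would thus recover $\theta$ with probability at least $0.97$ under each hypothesis.

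For $H\in\HH$, consider the total count of the sets $I+\ga+\gb$ with $\mathrm{span}(I)=H$. These totals are independent under each hypothesis, and they form a sufficient statistic for $\theta$. Given $\phi_H$, the total is Poisson with mean $\Lambda_H\phi_H$, where $\Lambda_H=\tilde mn_H/K\le N^{-1/Q}/100$. So it equals $j$ with probability
\[
\sum_{i\ge0}\frac{(-1)^i\,\E(\Lambda_HU_\theta)^{i+j}}{i!\,j!}.
\]
Terms with $i+j\le Q$ do not depend on $\theta$. The two laws of the total therefore differ in $\|\cdot\|_1$ by at most
\[
\sum_{t>Q}\frac{2^t(5\Lambda_H)^t}{t!}\le(10\Lambda_H)^{Q+1}\le\frac1{10N}.
\]
As $|\HH|\le N$, the two laws of the data are at $\ell_1$-distance at most $0.05$. This is a contradiction.

\textbf{Proof of Theorem~\ref{thm:lb}, learning.} Now let $Q$ be the largest power of two with $10^3Q\le1/\epsilon$. Draw $\phi$ and $\phi'$ with independent uniform entries in $\{4-1/Q,4\}$ on $\HH$. By Hoeffding's inequality,
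\begin{equation}\label{eq:sep}
\sum_{H:\,\phi_H>\phi'_H}n_H\ge\frac\Sigma8\ge\frac K{32}
\end{equation}
except with probability $e^{-K/(128B)}$. Hence there are $\lfloor e^{K/(256B)}\rfloor$ weight functions such that \eqref{eq:sep} holds for every ordered pair of distinct ones. They define SLC distributions by Lemma~\ref{lem:yes}.

Order a pair so that $Z_\phi\le Z_{\phi'}$. On each set $I+\ga+\gb$ counted in \eqref{eq:sep}, we have $\mu_\phi-\mu_{\phi'}\ge1/(QZ_\phi)$. Thus $\ell_1(\mu_\phi,\mu_{\phi'})\ge1/(352Q)>2\epsilon$, and an $\epsilon$-learner identifies the member of the family. All likelihood ratios within the family are at most $(4/3)^2<2$, so all Kullback--Leibler divergences are at most $\log2$. By Fano's inequality, the learner needs $\Omega(K/B)$ samples. \qed

\section{Discussion}
The $\sqrt N$ sample complexity of testing DPPs does not extend to SLC distributions. Their complexity is $N^{1-\epsilon^{\Theta(1)}}$, for testing and for learning. We have not determined the power of $\epsilon$ in the exponent, and the constant $C$ that our upper bound yields is large. Our tester searches the whole cover, so it is not computationally efficient.

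For strongly Rayleigh measures at a small constant distance, Theorem~\ref{thm:ub} and the lower bound of \cite{GAJ} place the testing exponent in $[1/2,1)$. Our hard instances rely on the local criterion of Fact~\ref{fact}, which does not imply real stability. Whether $\sqrt N$ samples suffice for that class at constant distance remains open.

\appendix

\section{Proof of the Covering Guarantee}\label{app:cover}
In this section we prove Proposition~\ref{prop} from Lemmas~\ref{lem:rank}--\ref{lem:square}. A ball of radius $2$ in a normed space of dimension $t$ has an $\eta$-net of size at most $(1+4/\eta)^t$. We use this in the following form.
\begin{quote}
(V) Let $\delta\in[0,1]$ and $\eta\in(0,1]$. A set of vectors of norm at most one, all within $\delta$ of a subspace of dimension at most $t$, can be split into at most $(5/\eta)^t$ parts of diameter at most $2(\delta+\eta)$.
\end{quote}
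The next lemma turns a sequence of envelopes into one candidate.

\begin{lemma}\label{lem:mix}
Let $\pi_0,\dots,\pi_t$ be nonnegative functions, not all zero, with $\|\pi_j\|_1\le a_j$. Let $\delta_0=1$, and let all $a_j,\delta_j$ be positive. There is a distribution $p$ such that
\[
\sqrt{1+\chi^2(\mu,p)}\le\sum_{j=0}^t\sqrt{a_j\delta_j}
\]
for every distribution $\mu$ with $\mu\le\pi_t$ and $\|(\mu-\pi_{j-1})_+\|_1\le\delta_j$ for $1\le j\le t$.
\end{lemma}
\begin{proof}
Let $p=Z^{-1}\sum_j\sqrt{\delta_j/a_j}\,\pi_j$, where the normalizing constant satisfies $Z\le\sum_j\sqrt{a_j\delta_j}$. Define $\sigma_j=\min(\pi_j,\mu-\sum_{i<j}\sigma_i)$. The remainder after step $j$ is at most $(\mu-\pi_j)_+$. Hence $\mu=\sum_j\sigma_j$, with $0\le\sigma_j\le\pi_j$ and $\|\sigma_j\|_1\le\delta_j$. By Cauchy--Schwarz at each $S$, with $0/0=0$,
\[
\sum_S\frac{\mu(S)^2}{p(S)}\le Z\sum_j\sqrt{\frac{a_j}{\delta_j}}\sum_S\frac{\sigma_j(S)^2}{\pi_j(S)}\le Z\sum_j\sqrt{a_j\delta_j}.\qedhere
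\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use the bound $\binom nj\le Ne^{-2(j-n/2)^2/n}$ throughout.

\textbf{Small domains.} Suppose that $\lambda^{10}n<1$ or $|k-n/2|\ge\lambda^{10}n/4$. Then $\binom nk\le2\Delta$. By (V), $\LL_k$ splits into at most $(5\lambda^{-n})^{2\Delta}$ parts of $\|\cdot\|_1$-diameter at most $2\lambda^n$. For each part, apply Lemma~\ref{lem:mix} with $\pi_0$ a member of the part and $\pi_1\equiv1$ on $k$-sets. This gives $\sqrt{1+\chi^2}\le1+\sqrt{2N\lambda^n}\le1+2\sqrt\lambda$, as required.

\textbf{Parameters.} From now on, $\lambda^{10}n\ge1$ and $|k-n/2|<\lambda^{10}n/4$. Let $r_0\ge1$ be the power of two in $(\lambda^{10}n/2,\lambda^{10}n]$. Put $\gamma=\lambda^4$ and $d=\lfloor(1-\gamma)k\rfloor$. Then
\[
k-r_0\le n/2-\lambda^{10}n/4,\qquad d\le n/2-\gamma n/3,\qquad k-d\ge r_0+2.
\]
The first two inequalities give
\begin{equation}\label{eq:dims}
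\binom n{k-r_0}\le\Delta,\qquad\lambda^{-r_0}\binom nd\le e^{\lambda^9n}\,Ne^{-2\lambda^8n/9}\le\Delta.
\end{equation}
Call a nonempty set $\mathcal C\subseteq\LL_k$ an \emph{$r$-cell} if $\|\mu_{k-r}-\nu_{k-r}\|_1\le8\lambda^r$ for all $\mu,\nu\in\mathcal C$. We build successively finer partitions of $\LL_k$.

\textbf{Step 1: the first partition.} By (V) and \eqref{eq:dims}, $\LL_k$ splits into at most $(5\lambda^{-n})^\Delta$ parts within which
\begin{equation}\label{eq:first}
\|\mu_{k-r_0}-\nu_{k-r_0}\|_1\le2\lambda^n.
\end{equation}
These parts are $r_0$-cells.

\textbf{Step 2: halving $r$.} Let $s\ge1$ and $2s\le r_0$. We claim that a $2s$-cell $\mathcal C$ splits into at most $(5\lambda^{-s})^\Delta$ parts that are $s$-cells. Apply Lemma~\ref{lem:env} with $r=2s$ to any member of $\mathcal C$. The resulting envelope satisfies
\[
\|\pi\|_1\le A_{2s}\le322^s\le\lambda^{-s},\qquad\|(\mu-\pi)_+\|_1\le8(4s+3)\lambda^{2s}\le\lambda^s\quad(\mu\in\mathcal C).
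\]
We select reference measures greedily, starting from $\psi=0$. While some $\nu\in\mathcal C$ has $\|(\min(\nu,\pi)-\psi)_+\|_1>\lambda^s$, select it and replace $\psi$ by $\max(\psi,\min(\nu,\pi))$. Each selection raises $\|\psi\|_1$ by more than $\lambda^s$, and $\psi\le\pi$ throughout. So the process stops with measures $\nu^1,\dots,\nu^t$, where $t\le\lambda^{-2s}$.

For each $\mu\in\mathcal C$ we now have
\[
\|\mu-\min(\mu,\psi)\|_1\le\|(\mu-\pi)_+\|_1+\|(\min(\mu,\pi)-\psi)_+\|_1\le2\lambda^s.
\]
Also $\psi\le\max_l\nu^l$. Assigning each set to an index that attains this maximum, we can write $\min(\mu,\psi)=\sum_lf_l\nu^l$ with $0\le f_l\le1$. Then $\sum_l\|f_l\|_{L^2(\nu^l)}^2\le1$.

Let $\mathcal W$ be the sum of the spaces given by Lemma~\ref{lem:rank} for $\nu^1,\dots,\nu^t$, with $j=k$ and $V=\mathbb R$. It depends only on $\mathcal C$, and its dimension is at most $\Delta$ by \eqref{eq:dims}. The distance of $\mu_{k-s}=D^s\mu$ from $\mathcal W$ is at most
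\[
2\lambda^s+\gamma^{s/2}\sum_l\|f_l\|_{L^2(\nu^l)}\le2\lambda^s+\lambda^{2s}\sqrt t\le3\lambda^s.
\]
Now (V) with $\eta=\lambda^s$ proves the claim. Applying it for $s=r_0/2,r_0/4,\dots,1$ gives a partition into $1$-cells.

\textbf{Step 3: the last item.} Fix a $1$-cell and a member $\nu$. For $\mu$ in the cell and a $(k-1)$-set $R$, define
\[
f_\mu(R)=\sqrt{u_{\mu,R}}\,\sqrt{u_{\mu,R}}^{\,\top}\in\mathbb R^{n\times n},
\]
where square roots are entrywise. This matrix has Frobenius norm one. The function $\sigma_\mu=D(f_\mu\mu_{k-1})$ has norm at most one and is within $8\lambda$ of $D(f_\mu\nu_{k-1})$. By Lemma~\ref{lem:rank} with $j=k-1$ and $s=1$, the latter is within $\lambda^2$ of a space of dimension at most $n^2\Delta$ that depends only on $\nu$. By (V), the cell splits into at most $(5/\lambda)^{n^2\Delta}$ \emph{final parts}, within which $\|\sigma_\mu-\sigma_{\mu'}\|_1\le20\lambda$.

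For a $(k-2)$-set $T$, let $X_{\mu,T}$ be the link matrix of $\sqrt{\mu/(k(k-1))}$ at $T$, padded with zeros to size $n\times n$. By \eqref{eq:next},
\[
\sigma_\mu(T)_{ij}=\sum_lX_{\mu,T}(i,l)\,X_{\mu,T}(l,j),\qquad\text{that is,}\qquad\sigma_\mu(T)=X_{\mu,T}^2.
\]
Each $X_{\mu,T}$ is hyperbolic by Lemma~\ref{lem:local}(c) below, and $\sum_T\|X_{\mu,T}\|_F^2=1$. For $\mu,\mu'$ in one final part, Lemma~\ref{lem:square} and H\"older's inequality give
\[
\|\sqrt\mu-\sqrt{\mu'}\|_2^2=\sum_T\|X_{\mu,T}-X_{\mu',T}\|_F^2\le136\cdot2^{3/4}(20\lambda)^{1/4}.
\]
Hence $\|\mu-\mu'\|_1\le2\|\sqrt\mu-\sqrt{\mu'}\|_2=O(\lambda^{1/8})$.

\textbf{Step 4: from $\ell_1$ to $\chi^2$.} Fix a final part and a member $\nu$. The part is an $r$-cell for every $r=1,2,4,\dots,r_0$, and it satisfies \eqref{eq:first}. Let $\pi^{(r)}$ be the envelope of Lemma~\ref{lem:env} for $\nu$ and $r$. Apply Lemma~\ref{lem:mix} to the sequence
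\[
\nu,\ \pi^{(1)},\ \pi^{(2)},\ \pi^{(4)},\ \dots,\ \pi^{(r_0)},\ 1.
\]
For $\mu$ in the part, the mass above $\nu$ is $O(\lambda^{1/8})$. The mass above $\pi^{(s)}$ is at most $8(2s+3)\lambda^s$, and the mass above $\pi^{(r_0)}$ is at most $2(2r_0+3)\lambda^n$. We obtain one distribution $p$ such that every $\mu$ in the part satisfies
\begin{align*}
\sqrt{1+\chi^2(\mu,p)}&\le1+O(\lambda^{1/16})+\sum_{s\ge1}\sqrt{8(2s+3)(322\lambda)^s}+\sqrt{2(2n+3)(2\lambda)^n}\\
&=1+O(\lambda^{1/16}).
\end{align*}
Let $\MM_k$ contain this $p$ for each final part. Multiplying the numbers of parts in Steps 1--3 gives $\log|\MM_k|=O(n^2\Delta\log(1/\lambda))$.
\end{proof}

\section{Recovering a Hyperbolic Matrix from Its Square}\label{app:square}
\begin{proof}[Proof of Lemma~\ref{lem:square}]
By scaling, assume $\|X\|_F^2+\|X'\|_F^2=1$. Put $\eta=\|X^2-X'^2\|_F^{1/2}\le1$. Let $|X|$ be the positive semidefinite square root of $X^2$, and let $E=|X|-|X'|$. We have $X^2\preceq X'^2+\eta^2\Id\preceq(|X'|+\eta\Id)^2$, and the same with $X$ and $X'$ exchanged. The square root is operator monotone, so $\|E\|_\op\le\eta$.

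By Perron--Frobenius, $X$ has a nonnegative unit eigenvector $x$ with eigenvalue $\alpha=\|X\|_\op\le1$. Its other eigenvalues are nonpositive, and its diagonal is zero. With $v=\sqrt{2\alpha}\,x$, this gives
\[
X=vv^\top-|X|,\qquad|X|_{ii}=v_i^2,\qquad\operatorname{tr}|X|=2\alpha.
\]
Define $\alpha',x',v'$ in the same way. Then $|\alpha-\alpha'|\le\eta$ and $\|E\|_F^2\le\|E\|_\op\|E\|_*\le4\eta$.

It remains to compare $v$ and $v'$. Let $\theta=1-\langle x,x'\rangle^2$. Since $\langle x,x'\rangle\in[0,1]$,
\begin{equation}\label{eq:v1}
\|v-v'\|_2^2=2(\sqrt\alpha-\sqrt{\alpha'})^2+4\sqrt{\alpha\alpha'}\,(1-\langle x,x'\rangle)\le2\eta+4\theta.
\end{equation}
For $\theta>0$ we prove a second bound. Let $\beta$ be the second largest eigenvalue of $|X|$. Then
\[
\alpha-2\eta\le\alpha'-\eta\le x'^\top|X|x'\le(1-\theta)\alpha+\theta\beta,
\]
so $\alpha-\beta\le2\eta/\theta$. Because $\operatorname{tr}|X|=2\alpha$, the eigenvalues of $|X|$ after the first two sum to $\alpha-\beta$. The same argument applies to $X'$. Thus $E$ is a matrix of rank at most four plus a matrix of nuclear norm at most $4\eta/\theta$. Its singular values after the fourth therefore sum to at most $4\eta/\theta$, and $\|E\|_*\le4\eta+4\eta/\theta\le8\eta/\theta$. Since $v$ and $v'$ are nonnegative,
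\begin{equation}\label{eq:v2}
\|v-v'\|_2^2\le\sum_i|v_i^2-v_i'^2|=\sum_i|E_{ii}|\le\|E\|_*\le8\eta/\theta.
\end{equation}
Together, \eqref{eq:v1} and \eqref{eq:v2} give $\|v-v'\|_2^2\le2\eta+\sqrt{32\eta}\le8\sqrt\eta$. As $\|v\|_2,\|v'\|_2\le\sqrt2$, we get $\|vv^\top-v'v'^\top\|_F^2\le64\sqrt\eta$. Finally,
\[
\|X-X'\|_F^2\le2\cdot64\sqrt\eta+2\cdot4\eta\le136\sqrt\eta.\qedhere
\]
\end{proof}

\section{Marginals of SLC Distributions}\label{app:marg}
We first record three known consequences of log-concavity \cite{ALOV2,AJKPV}, and then prove Lemmas~\ref{lem:rank} and~\ref{lem:env}.

\begin{lemma}\label{lem:local}
Let $\mu\in\LL_k$, $r=k-j\ge2$ and $\mu_j(T)>0$. Write $u=u_{\mu,T}$, and let the matrix $M$ be the law of $(Y_{j+1},Y_{j+2})$ given $T_j=T$. Then:
\begin{enumerate}
\item[(a)] $M\preceq uu^\top$.
\item[(b)] Given $T_j=T$, the probability that $(Y_{j+1},\dots,Y_k)=(y_1,\dots,y_r)$ is at most $e^r\prod_lu(y_l)$.
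\item[(c)] The entrywise square root of $M$ is hyperbolic.
\end{enumerate}
\end{lemma}
\begin{proof}
The polynomial $h=\partial^Tg_\mu/\partial^Tg_\mu(\mathbf1)$ is log-concave and homogeneous of degree $r$. It has $\nabla h(\mathbf1)=ru$ and $\nabla^2h(\mathbf1)=r(r-1)M$. The tangent inequality at $\mathbf 1$ gives $h(z)\le1$ for positive $z$ with $\langle u,z\rangle=1$. By homogeneity and continuity,
\[
h(z)\le\langle u,z\rangle^r\qquad(z\ge0).
\]
Equality holds at $\mathbf1$, and comparing Hessians there proves (a).

For (b), we may assume that the probability is positive. Set $z_{y_l}=1/u(y_l)$ and all other coordinates to zero. This bounds the coefficient of $\prod_lz_{y_l}$ in $h$ by $r^r\prod_lu(y_l)$. Divide by $r!$ and use $r^r/r!\le e^r$.

For (c), restrict to the support of $u$. By (a) and $M_{aa}=0$, we can write $M_{ab}=u_au_b(1-R_{ab})$, where $R$ is positive semidefinite with unit diagonal. On $[-1,1]$ we have $\sqrt{1-x}=1-\sum_{l\ge1}c_lx^l$ with $c_l>0$. By the Schur product theorem, $(\sqrt{M_{ab}})$ is $\sqrt u\sqrt u^\top$ minus a positive semidefinite matrix.
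\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The induction is that of \cite{KO,ALOV2}. Norms in this proof are $L^2$ norms for the marginals of $\nu$, unless marked. For a real function $f$ on $(i+1)$-sets, let $Pf(T)=\E[f(T_{i+1})\mid T_i=T]$. Then $D(f\nu_{i+1})=(Pf)\nu_i$. The adjoint $P^*h(R)$ is the average of $h$ over the $i$-subsets of $R$. For $h$ on $i$-sets with $1\le i<k$, Lemma~\ref{lem:local}(a) gives
\begin{align}
\|P^*h\|^2&=\frac{\|h\|^2}{i+1}+\frac i{i+1}\,\E\big[h(T_{i-1}+Y_i)\,h(T_{i-1}+Y_{i+1})\big]\notag\\
&\le\frac{\|h\|^2+i\,\|Ph\|^2}{i+1}.\label{eq:updown}
\end{align}
For $d\le i\le k$, let $\mathcal Z_i=\{f\in L^2(\nu_i):\E[f(T_i)\mid T_d]=0\}$. This space has codimension at most $\binom nd$. Since $(T_i)$ is a Markov chain, $P$ maps $\mathcal Z_{i+1}$ into $\mathcal Z_i$. We claim that
\[
\|Pf\|^2\le\Big(1-\frac{d+1}i\Big)\|f\|^2\qquad(f\in\mathcal Z_i,\ d<i\le k).
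\]
For $i=d+1$ we have $Pf=0$. Suppose the claim holds for $i$, and let $f\in\mathcal Z_{i+1}$ and $h=Pf\in\mathcal Z_i$. By \eqref{eq:updown},
\[
\|h\|^4=\langle f,P^*h\rangle^2\le\|f\|^2\,\frac{1+(i-d-1)}{i+1}\,\|h\|^2,
\]
which is the claim for $i+1$. All of these factors are at most $1-(d+1)/k\le\gamma$.

Let $\mathcal W$ consist of the functions $D^s(f\nu_j)$ for which every coordinate of $f$, in an orthonormal basis of $V$, is orthogonal to $\mathcal Z_j$. Its dimension is at most $\binom nd\dim V$. For general $f$, let $f_0$ be its coordinatewise projection onto $\mathcal Z_j$. The distance of $D^s(f\nu_j)$ from $\mathcal W$ is at most
\[
\|D^s(f_0\nu_j)\|_1\le\|P^sf_0\|\le\gamma^{s/2}\|f\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $j=k-r-1$ and $\eta=\|\mu_{j+1}-\nu_{j+1}\|_1$. Let $F$ be the law of $(T_j,Y_{j+1},\dots,Y_k)$ under $\mu$. Define
\[
\Pi(T,y_1,\dots,y_{r+1})=A_r\,\nu_j(T)\prod_lu_{\nu,T}(y_l),
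\]
which has total mass $A_r$. By Lemma~\ref{lem:local}(b), $F\le\Pi$ at every tuple for which $\mu_j(T)\le2\nu_j(T)$ and $u_{\mu,T}(y_l)\le2u_{\nu,T}(y_l)$ for all $l$.

For any distributions $p$ and $p'$, the event $\{p>2p'\}$ has $p$-probability at most $\|p-p'\|_1$. So under $F$, the condition on $T$ fails with probability at most $\|\mu_j-\nu_j\|_1\le\eta$. Given $T$, each $y_l$ has law $u_{\mu,T}$. By \eqref{eq:next}, the condition on $y_l$ fails with probability at most
\[
\sum_T\mu_j(T)\|u_{\mu,T}-u_{\nu,T}\|_1\le\|\mu_{j+1}-\nu_{j+1}\|_1+\|\mu_j-\nu_j\|_1\le2\eta.
\]
Hence $\|(F-\Pi)_+\|_1\le(2r+3)\eta$. Let $\pi(S)$ be the sum of $\Pi$ over the tuples whose union is the $k$-set $S$. The corresponding sum of $F$ is $\mu(S)$, and the lemma follows.
\end{proof}

\section{The Identity Test}\label{app:id}
\begin{proof}[Proof of Lemma~\ref{lem:id}]
Split each set $S$ into $\lfloor Np(S)\rfloor+1$ copies, and send each sample to a uniformly random copy. This preserves both distances. The new domain has at most $2N$ points, and the new probabilities satisfy $p_x\le1/N$. Put $\Gamma=m^2\epsilon^2/N\ge10^4$ and
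\[
W=\sum_x\Big(\frac{\mathbf1\{x\text{ is not observed}\}}{(1-p_x)^m}-1\Big).
\]
The test accepts if $W\le\Gamma/60$.

Let $t_x=(p_x-q_x)/(1-p_x)\in[-1,1/(N-1)]$ and $\varphi(t)=(1+t)^m-1-mt$. Then
\[
\E W=\sum_x\varphi(t_x)+m\sum_xt_x,\qquad\Big|m\sum_xt_x\Big|=m\Big|\sum_x\frac{(p_x-q_x)p_x}{1-p_x}\Big|\le4.
\]
Since $m\le N$, Taylor's theorem gives $0\le\varphi(t_x)\le\frac e2m^2t_x^2$. For $t_x\ge0$ we also have $\varphi(t_x)\ge m^2t_x^2/4$.

Suppose $\chi^2(q,p)\le\epsilon^2/1000$. Then $\sum_xt_x^2\le4\chi^2(q,p)/N$, so $\E W\le0.006\,\Gamma+4$. Suppose instead that $\ell_1(q,p)\ge\epsilon/2$. The positive $t_x$ sum to at least $\epsilon/2$, so their squares sum to at least $\epsilon^2/(8N)$, and $\E W\ge\Gamma/32-4$. In both cases the mean is on the correct side of the threshold by at least $\Gamma/100$.

Changing one sample changes $W$ by at most $(1-1/N)^{-N}\le4$. By McDiarmid's inequality, the error probability is at most
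\[
\exp\Big(-\frac{2(\Gamma/100)^2}{16m}\Big)=\exp\Big(-\frac{m^3\epsilon^4}{8\cdot10^4N^2}\Big)\le\delta.\qedhere
\]
\end{proof}

\section{Conditioning on the Size}\label{app:layers}
\begin{proof}[Proof of Lemma~\ref{lem:layers}]
The case $k\le1$ is immediate. The link matrices of $\mu$ are hyperbolic, so by Fact~\ref{fact} it suffices to show that the $k$-sets in its support are the bases of a matroid. By \cite{GGMS}, this holds if every edge of the convex hull of their indicator vectors is parallel to some $e_i-e_j$.

Let $\mathcal P$ be the convex hull of the whole support, and let $S,S'$ be the endpoints of an edge. Choose $\theta\in\mathbb R^n$ whose maximum $\theta_*$ over $\mathcal P$ is attained exactly on this edge. As $t\to\infty$,
\[
t^{-\theta_*}g_\mu(t^{\theta_1}z_1,\dots,t^{\theta_n}z_n)\longrightarrow\mu(S)\prod_{i\in S}z_i+\mu(S')\prod_{i\in S'}z_i,
\]
so the limit is log-concave. If $S\setminus S'$ contained two items, setting their variables to $x$ and all others to $1$ would give $\mu(S)x^2+\mu(S')$. This is not log-concave near zero. The same applies to $S'\setminus S$. Thus every edge of $\mathcal P$ is parallel to some $e_i$ or $e_i-e_j$, and changes the size by at most one.

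It follows that every vertex of the slice $\mathcal P\cap\{\sum_ix_i=k\}$ is a vertex of $\mathcal P$. So the slice is the convex hull of the $k$-sets in the support. An edge of the slice is either an edge of $\mathcal P$, or a section of a two-dimensional face that is not contained in the slice. The directions of such a face are spanned by some $e_i$ together with some $e_j$ or $e_j-e_l$. Its section is then parallel to $e_i-e_j$ or to $e_j-e_l$.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lb}
\begin{proof}[Proof of Lemma~\ref{lem:vectors}]
Choose the vectors independently and uniformly. Call a $(k-1)$-set \emph{good} if it is independent and its span contains at most $2(k+1)/Q$ of the other $k+1$ vectors. A fixed set is independent with probability at least $1-\sum_{i\ge2}Q^{-i}\ge11/12$. Given this, it is good with probability at least $1/2$, by Markov's inequality. So some choice of vectors has at least $\frac{11}{24}\binom{2k}{k-1}\ge K/4$ good sets.

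Let $\HH$ consist of their spans. Each $H\in\HH$ contains $k-1+t$ of the vectors, for some $t\le2(k+1)/Q\le n/Q$. It omits $k+1-t\ge(k+1)/2$ of them, and $n_H\le\binom{k-1+t}t\le\binom nt\le(eQ)^{n/Q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Take the direct sum of the matroid of the vectors with the free matroid on $\{\ga,\gb,\gc\}$, and treat any unused item as a loop. The support of $w_\phi$ consists of the independent $(k+1)$-sets of this matroid. These are the bases of a truncation. By Fact~\ref{fact}, it remains to check the link matrix at $T=I\cup G$ with $|T|=k-1$ and $I$ independent. The link matrices at other $(k-1)$-sets vanish.

The quotient $\mathbb F_Q^k/\mathrm{span}(I)$ has dimension $|G|+1$. An item whose image in the quotient is zero has a zero row. Items whose images define the same projective point have identical rows, with entry zero between them. So the link matrix is $P^\top MP$, where $M$ is indexed by \emph{all} projective points of the quotient and by $\{\ga,\gb,\gc\}\setminus G$. The matrix $M$ has zero diagonal. Its other entries equal $1$, except for the weights $\phi$ listed below. We show that $M$ is hyperbolic.

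\textbf{Case 1: $\gc\in G$.} No weight $\phi$ occurs, so $M=J-\Id\preceq J$.

\textbf{Case 2: $G=\emptyset$.} There is one projective point $x$, and $M_{\ga\gb}=\phi_{\mathrm{span}(I)}\le4$. For real $z$, put $s=z_\ga+z_\gb$ and $t=z_\gc+z_x$. Then
\[
\tfrac12z^\top Mz=M_{\ga\gb}z_\ga z_\gb+st+z_\gc z_x\le s^2+st+t^2/4=(s+t/2)^2.
\]
So $M$ is bounded above by a matrix of rank one.

\textbf{Case 3: $G=\{\ga\}$, or symmetrically $G=\{\gb\}$.} There are $Q+1$ projective points. Each point $x$ corresponds to a hyperplane $H(x)\supseteq\mathrm{span}(I)$, and $M_{x\gb}=\phi_{H(x)}$. Dividing row and column $\gb$ by $4$ gives
\[
J-\Id-\tfrac34(e_\gb e_\gc^\top+e_\gc e_\gb^\top)+R,
\]
where the only nonzero entries of $R$ are $R_{x\gb}=R_{\gb x}=\phi_{H(x)}/4-1$. Since $\|R\|_\op\le\sqrt{Q+1}/(4Q)\le1/4$, this matrix is at most $J$.

\textbf{Case 4: $G=\{\ga,\gb\}$.} The points form a projective plane. Each line $L$ corresponds to a hyperplane $H(L)$, and $M_{xy}=\phi_{H(L)}$ for distinct $x,y\in L$. Multiply the rows and columns of the points by $1/2$, and those of $\gc$ by $2$. With $\delta_L=1-\phi_{H(L)}/4\in[0,1/(4Q)]$, the result is
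\[
J-\Id-\sum_L\delta_L\big(\mathbf1_L\mathbf1_L^\top-\operatorname{diag}(\mathbf1_L)\big)\preceq J-\Id+\frac{Q+1}{4Q}\Id\preceq J,
\]
because every point lies on $Q+1$ lines.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Let $I$ be an independent $(k-1)$-set that spans some $H\in\HH$ with $\phi_H>4$, and let $v_i\notin H$. Let $M$ and $M'$ be the principal submatrices on $\{\ga,\gb,\gc,i\}$ of the link matrices of $w_\phi$ and $Z_\phi\nu$ at $I$. On the orthonormal pair $(e_\ga+e_\gb)/\sqrt2$, $(e_\gc+e_i)/\sqrt2$, the form $M$ is
\[
\begin{pmatrix}\phi_H&2\\2&1\end{pmatrix}.
\]
Its determinant is $\phi_H-4$ and its trace is at most $6$. So the second largest eigenvalue of $M$ is at least $(\phi_H-4)/6$. That of $M'$ is at most zero, because $\nu$ is SLC. By Weyl's inequality,
\[
\frac{\phi_H-4}6\le\|M-M'\|_\op\le\sum_{R\subseteq\{\ga,\gb,\gc,i\},\ |R|=2}\big|w_\phi(I\cup R)-Z_\phi\nu(I\cup R)\big|.
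\]
Average this over the choices of $i$, of which there are at least $(k+1)/2$, and then sum over $I$. A set containing two of $\ga,\gb,\gc$ receives total coefficient at most $1$. A set containing one of them arises from at most $k$ pairs $(I,i)$, so it receives at most $2k/(k+1)\le2$. Therefore
\[
\frac16\sum_{H\in\HH}n_H(\phi_H-4)_+\le2\|w_\phi-Z_\phi\nu\|_1=4Z_\phi\,\ell_1(\mu_\phi,\nu)\le44K\,\ell_1(\mu_\phi,\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $x_j=\cos(j\pi/Q)$ for $0\le j\le Q$, and let $x_*=1+Q^{-2}$. Lagrange interpolation gives numbers $c_j$, of sign $(-1)^j$, such that $f(x_*)=\sum_jc_jf(x_j)$ for every polynomial $f$ of degree at most $Q$. Taking $f=1$ gives $\sum_jc_j=1$. Taking $f$ to be the Chebyshev polynomial of degree $Q$ gives
\[
\sum_j|c_j|=\cosh(Q\operatorname{arccosh}x_*)\le\cosh\sqrt2<3.
\]
Thus the positive measures $\sum_{c_j>0}c_j\delta_{x_j}$ and $\delta_{x_*}+\sum_{c_j<0}|c_j|\delta_{x_j}$ have the same moments up to order $Q$, and their common mass is at most $2$. Normalize them and apply the map $x\mapsto4+(x-1)/(2Q)$. The results are the laws of $U_0$ and $U_1$.
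\end{proof}

\end{document}
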